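\documentclass[10pt,leqno]{article}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,mathtools,natbib}
\usepackage[hidelinks]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Flatness Determines Generalization, Up to the Number of Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

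\begin{abstract}
The soft rank of the Hessian has been proposed as the measure of flatness that determines the generalization gap. The proposal rests on Takeuchi's formula, which is asymptotic and assumes a unique minimum. We prove a finite-sample version that holds simultaneously at all minima of a network of any standard architecture, width and depth. It involves no weight norm, smoothness constant or parameter count. For regression with Gaussian noise, the error of the formula at a minimum is controlled, in both directions, by $\log N$. Here $N$ counts the distinct minima that do at least as well once the residuals and the weight decay are multiplied by a common factor. Thus a flat minimum can overfit only if it has exponentially many such competitors, and we show that this term cannot be removed. The result comes from an exact identity between an exponential moment of the gap and the expected number of stationary points. A second version, for training with exponential sample weights, covers the test loss for general losses and arbitrary data distributions.
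\end{abstract}

\section{Introduction}

Whether flat minima generalize depends on how flatness is measured. The spectral norm and the trace of the Hessian can be inflated without changing the network function \citep{dinh2017sharp}, and minimizers of the trace can memorize \citep{wen2023}. \citet{shoham2025} argue that for training with weight decay $\lambda$ the appropriate measure is the \emph{soft rank}
\[
\rank_\lambda(H)\coloneqq\Tr\bigl(H(H+\lambda I)^{-1}\bigr).
\]
Their starting point is the formula of \citet{takeuchi1976} and \citet{shibata1989}. For a fixed model with a unique population minimizer, $n$ times the expected gap converges to a trace involving the gradient covariance $C$ and the Hessian $H$. When both equal the Fisher matrix $F$, the trace is essentially the soft rank.

This argument does not reach the networks that motivate it. Their size is not small relative to $n$, they have many minima, and the minimum is chosen after seeing the data. The calibration hypothesis used to obtain $C=F=H$ is also restrictive.\footnote{Suppose the logits are $Wh(x)$ and $W$ is subject to weight decay. At a population minimizer, $\E[(y-\hat y)^\T Wh]=\lambda\norm{W}_F^2$. Exact calibration makes the left side zero, so it forces $W=0$.} Nor can the formula hold without a correction: some minima have soft rank at most $1$ and a gap of order $1$ (Proposition~\ref{prop:tight}).

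What must be added to flatness to obtain the gap of a trained network? Our answer is \emph{the logarithm of the number of competing minima}. Consider regression with Gaussian noise, and fix $t\in(0,\frac12]$. If we divide the residuals of a minimum $\theta$ and the weight decay by $1-t$, or by $1+t$, then $\theta$ remains stationary. In each of these two problems, count the minima that are at least as good as $\theta$, identifying minima with the same predictions. Let $N(\theta)$ be the larger count. A special case of Theorem~\ref{thm:main} says that, with probability at least $1-\delta$, every minimum at which $H=F$ satisfies
\begin{equation}\label{eq:intro}
\bigl|\,n\cdot\Gap(\theta)-\rank_\lambda(H)\,\bigr|
\le t\Bigl(\rank_\lambda(H)+\tfrac12\norm{f(\theta)-f^\circ}^2\Bigr)+\frac1t\log\frac{4N(\theta)^2}{\delta}.
\end{equation}
Here $H$ is computed on the training data, $f(\theta)$ is the vector of predictions, and $f^\circ$ is any fixed reference, such as the predictions of a population minimizer. In the classical regime $\norm{f(\theta)-f^\circ}^2$ is at most of the order of the soft rank. Whenever this is so, the relative error in \eqref{eq:intro} is small as soon as $\log N$ is small compared with the soft rank.

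The full results need neither $H=F$ nor the existence of a Hessian:
\begin{itemize}
\item An exponential moment of the error in Takeuchi's formula, summed over stationary points, \emph{equals} the expected number of stationary points at a rescaled noise level (Theorem~\ref{thm:identity}). This gives a two-sided bound at all stationary points at once (Theorem~\ref{thm:main}).
\item Counting can be replaced by retraining. If a fixed algorithm, run on the rescaled problem, reproduces the predictions of $\theta$ with probability $\rho$, then $\log(1/\rho)$ may replace $\log N$.
\item For global minimizers the lower bound needs no count (Proposition~\ref{prop:sharp}). For two-layer ReLU networks with an unused neuron neither bound does (Proposition~\ref{prop:examples}).
\item With exponential sample weights, the same law holds for the test loss under any data distribution, with no calibration or correct specification (Theorem~\ref{thm:general}). Its upper bound covers softmax cross-entropy.
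\end{itemize}
We do not bound $N$ for general deep nonlinear networks, and it may be large. The theorems reduce the validity of the flatness formula to this one property of the loss landscape.

\subsection{Additional Related Work}

\citet{moody1991} used the soft rank as an effective number of parameters. For weakly differentiable estimators under Gaussian noise, \citet{stein1981} gives the expected gap exactly, and \citet{bellec2021} compute the variance of the error. Minimizers of nonconvex losses jump as the labels vary, so these results do not apply to them.

The closest work is that of \citet{hansen2014}. They show that for the global least squares fit over a closed set, Takeuchi's trace is a lower bound on the gap in expectation. \citet{tibshirani2015} and \citet{mikkelsen2018} study the missing contribution of the jumps for model search and for piecewise Lipschitz estimators. We control it from both sides, with exponential tails, at every stationary point.

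For neural networks, \citet{naganuma2026} justify Takeuchi's criterion near the tangent kernel regime. \citet{kharel2026} bound the error of nonlinear least squares through an effective dimension of the trained Jacobian. \citet{lixu2026} bound the gap of fully connected networks through the spectra of the learned features.

Several of our tools are borrowed. Gaussian change of variables with multiplicities goes back to \citet{ramer1974} and \citet{ustunel2000}. Expected numbers of stationary points are the subject of the Kac--Rice literature \citep{auffinger2013,maillard2020}. Lemma~\ref{lem:isotropic} is a variant of a theorem of \citet{drusvyatskiy2013}, and the counting in Section~\ref{sec:general} follows the pattern of \citet{clarkson1989}. To our knowledge, the link between the gap, flatness and the number of minima is new.

\section{Preliminaries}

\subsection{Networks and Stationary Points}

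We call a map \emph{tame} if it is locally Lipschitz and definable in an o-minimal structure on the real field \citep{dries1998}. This includes all compositions of affine maps, products, ReLU, max pooling, sigmoid, tanh, GELU, softmax, cross-entropy, and normalization with a positive offset \citep{speissegger1999}. In particular, convolutional networks, residual networks and transformers are tame. For a tame $g:\R^d\to\R^m$, let $\partial g(\theta)$ be the set of matrices whose $i$th row is a Clarke subgradient of $g_i$ at $\theta$, for every $i$.

Until Section~\ref{sec:general} we fix $n$ inputs and stack the outputs of the network on them into a tame map $f:\R^d\to\R^m$. We call $f(\theta)$ the \emph{fit} of $\theta$. For labels $y\in\R^m$ and $\lambda>0$, the training objective is
\[
\cL_{y,\lambda}(\theta)\coloneqq\frac1{2n}\norm{y-f(\theta)}^2+\frac\lambda2\norm\theta^2 .
\]
We say that $\theta$ is \emph{stationary} if
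\begin{equation}\label{eq:stat}
J^\T\bigl(y-f(\theta)\bigr)=n\lambda\theta\qquad\text{for some }J\in\partial f(\theta).
\end{equation}
Every local minimum is stationary \citep[Proposition 2.3.2 and Theorem 2.3.9]{clarke1983}. Let $\cS_\lambda(y)\subset\R^m$ be the set of fits of stationary points. We always count fits, so symmetries of the parametrization cost nothing.

\subsection{The Generalization Gap}

The labels are $y=f^\star+\xi$ with $\xi\sim\mathcal N(0,I)$. The mean $f^\star$ is arbitrary and need not be the fit of any network. The gap of a prediction vector $u$ is its expected loss on fresh labels at the same inputs, minus its training loss:
\[
\frac{\norm{u-f^\star}^2+m}{2n}-\frac{\norm{y-u}^2}{2n}=\frac{\ip{\xi}{u-f^\star}}{n}+\frac{m-\norm\xi^2}{2n}.
\]
Fix any deterministic $f^\circ\in\R^m$. Its gap has mean zero and has nothing to do with training, so we subtract it and define
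\[
\Gap(\theta)\coloneqq\tfrac1n\ip{\xi}{f(\theta)-f^\circ}.
\]

\subsection{Soft Projections at Arbitrary Stationary Points}

Where $f$ is twice continuously differentiable with Jacobian $J$, the Fisher matrix and the Hessian on the training data are
\[
F\coloneqq\tfrac1nJ^\T J,\qquad H\coloneqq F+\tfrac1n\textstyle\sum_i\bigl(f_i(\theta)-y_i\bigr)\nabla^2f_i(\theta).
\]
The soft projection $P\coloneqq\frac1nJ(F+\lambda I)^{-1}J^\T$ satisfies $0\preceq P\preceq I$ and $\Tr P=\rank_\lambda(F)$. If $f$ is affine near $\theta$ along a subspace $V\subset\R^d$, we define $J_V$, $F_V$ and $P_V$ in the same way from the restriction of $f$ to $\theta+V$.

Minima of networks are often degenerate or lie on kinks. The following proposition supplies a soft projection there as well.

\begin{proposition}\label{prop:S}
For all $y$ outside a closed null set, $\cS_\lambda(y)$ is finite, and each of its elements has a locally unique continuation as a stationary fit for nearby labels. This continuation is a $C^2$ function of the labels, and its derivative $S\in\R^{m\times m}$ is symmetric. Moreover, for a stationary point $\theta$:
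\begin{enumerate}
\item If $f$ is $C^2$ near $\theta$ and $H+\lambda I$ is invertible, then $S=\frac1nJ(H+\lambda I)^{-1}J^\T$.
\item If $\theta$ is a global minimizer, then $S=I-\nabla^2v(y)$, where $v(y)\coloneqq n\min\cL_{y,\lambda}$. If in addition $f$ is affine near $\theta$ along $V$, then $S\succeq P_V$. In particular, $S\succeq0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first assertions are Lemma~\ref{lem:shear} with $g=f$, $a=n\lambda$ and $b=1$. Item 1 follows by applying the implicit function theorem to \eqref{eq:stat}.

The function $v$ is definable, so it is $C^2$ outside a closed null set, which we add to the exceptional set. If $\theta$ is a global minimizer at $y$, then $y'\mapsto n\cL_{y',\lambda}(\theta)-v(y')$ is nonnegative and vanishes at $y$. Hence $f(\theta)=y-\nabla v(y)$. The same holds at nearby labels, so $S=I-\nabla^2v(y)$. Now let
\[
v_V(y')\coloneqq\min_{\Delta\in V}\ \tfrac12\norm{y'-f(\theta)-J_V\Delta}^2+\tfrac{n\lambda}2\norm{\theta+\Delta}^2 .
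\]
The minimizing $\Delta$ is continuous in $y'$ and is zero at $y'=y$. Thus $v\le v_V$ near $y$, with equality at $y$, and $\nabla^2v(y)\preceq\nabla^2v_V=I-P_V$. Taking $V=\{0\}$ gives $S\succeq0$.
\end{proof}

In the case of item 1, $\Tr S=\Tr(F(H+\lambda I)^{-1})$ is Takeuchi's trace for unit noise, and it equals $\rank_\lambda(H)$ if $H=F$. For $t\neq0$ define
\[
D_t(\theta)\coloneqq-\frac1t\log\bigl|\det(I-tS)\bigr|,
\]
with $tD_t=+\infty$ if the determinant vanishes. Since $|\log(1-x)+x|\le x^2$ for $|x|\le\frac12$,
\begin{equation}\label{eq:Dt}
|D_t-\Tr S|\le|t|\Tr S^2\qquad\text{whenever }\norm{tS}_2\le\tfrac12 .
\end{equation}

\section{What Is Missing from Flatness? Counting the Competitors}

Fix $t<1$ with $t\ne0$, and let $\theta$ be stationary. Define
\[
y^\theta\coloneqq f(\theta)+\frac{y-f(\theta)}{1-t},\qquad
\lambda_t\coloneqq\frac{\lambda}{1-t},\qquad
\cL^\theta\coloneqq\cL_{y^\theta,\lambda_t}.
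\]
Both sides of \eqref{eq:stat} are divided by $1-t$, so $\theta$ is also stationary for $\cL^\theta$. Expanding the squares gives
\begin{equation}\label{eq:repel}
(1-t)\,\cL^\theta(\theta')=\cL_{y,\lambda}(\theta')-\frac t{2n}\norm{f(\theta')-f(\theta)}^2+\text{const}.
\end{equation}
So $t>0$ rewards fits that differ from $f(\theta)$, and $t<0$ penalizes them. Note that $\Gap$, $S$, $D_t$ and $y^\theta$ depend on $\theta$ only through its fit.

\begin{theorem}\label{thm:identity}
Let $\tilde y\coloneqq f^\circ+(y-f^\circ)/(1-t)$. For every tame $f$ and every Borel function $\Phi\ge0$,
\begin{equation}\label{eq:identity}
\E\sum_{f(\theta)\in\cS_\lambda(y)}
e^{\,t\,(n\Gap(\theta)-D_t(\theta))-\frac{t^2}{2}\norm{f(\theta)-f^\circ}^2}\,\Phi\bigl(y^\theta,f(\theta)\bigr)
\ \le\ \E\sum_{h\in\cS_{\lambda_t}(\tilde y)}\Phi(\tilde y,h).
\end{equation}
For almost every $\lambda$, equality holds.
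\end{theorem}
\begin{proof}
Let $\varphi$ be the standard Gaussian density on $\R^m$. For a fit $h=f(\theta)$, completing the square gives
\[
\varphi(y-f^\star)\,e^{\,t\ip{\xi}{h-f^\circ}-\frac{t^2}2\norm{h-f^\circ}^2}=\varphi\bigl(y-th+tf^\circ-f^\star\bigr).
\]
Also $y^\theta=(y-th)/(1-t)$ and $e^{-tD_t}=|\det(I-tS)|$. Put
\[
\Psi(w,h)\coloneqq\varphi(w+tf^\circ-f^\star)\,\Phi\bigl(w/(1-t),h\bigr).
\]
The left side of \eqref{eq:identity} is then
\[
\int\sum_{h\in\cS_\lambda(y)}|\det(I-tS)|\,\Psi(y-th,h)\,dy .
\]
By Lemma~\ref{lem:shear} this is at most
\[
\int\sum_{h\,:\,h\in\cS_\lambda(w+th)}\Psi(w,h)\,dw,
\]
with equality for almost every $\lambda$. The condition $h\in\cS_\lambda(w+th)$ says that $J^\T(w-(1-t)h)=n\lambda\theta$ for some $\theta$ with fit $h$ and some $J\in\partial f(\theta)$. This is the same as $h\in\cS_{\lambda_t}(w/(1-t))$. Finally, $\varphi(w+tf^\circ-f^\star)$ is the density of $y-tf^\circ=(1-t)\tilde y$.
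\end{proof}

For $\Phi=1$ and $f^\circ=f^\star$, the right side is the expected number of stationary fits when the noise and the weight decay are both divided by $1-t$. Other choices of $\Phi$ give counts that are determined by the observed data. We consider three measures $K_t(\theta)$ of competition:
\begin{itemize}
\item[(a)] \textbf{Better minima.} $K_t(\theta)=2N_t(\theta)^2$, where $N_t(\theta)$ is the number of distinct fits among the local minima $\theta'$ of $\cL^\theta$ with $\cL^\theta(\theta')\le\cL^\theta(\theta)$. We set $N_t(\theta)=\infty$ if $\theta$ is not itself a local minimum of $\cL^\theta$.
\item[(b)] \textbf{Landscape complexity.} $K_t(\theta)=\E\,|\cS_{\lambda_t}(\tilde y)|$, the same for all $\theta$.
\item[(c)] \textbf{Retraining.} $1/K_t(\theta)$ is the probability that a randomized algorithm, fixed in advance and run on the labels $y^\theta$, returns the fit $f(\theta)$.
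\end{itemize}

\begin{theorem}\label{thm:main}
Fix a tame $f$, a nonzero $t<1$, $\delta\in(0,1)$ and one of (a)--(c). With probability at least $1-\delta$, every stationary point $\theta$ with $K_t(\theta)<\infty$ satisfies
\begin{equation}\label{eq:main}
\sign(t)\,\bigl(n\cdot\Gap(\theta)-D_t(\theta)\bigr)\le\frac{|t|}2\norm{f(\theta)-f^\circ}^2+\frac1{|t|}\log\frac{K_t(\theta)}\delta .
\end{equation}
\end{theorem}
\begin{proof}
It suffices to find $\Phi$ for which the right side of \eqref{eq:identity} is at most $1$ and $\Phi(y^\theta,f(\theta))\ge1/K_t(\theta)$. Indeed, by Markov's inequality the sum on the left of \eqref{eq:identity} is then at most $1/\delta$ with probability at least $1-\delta$. On this event each term is at most $1/\delta$. Taking logarithms and dividing by $|t|$ gives \eqref{eq:main}.

For (b), let $\Phi$ be the constant $1/K_t$. For (c), let $\Phi(y',h)$ be the probability that the algorithm returns $h$ on labels $y'$. These probabilities sum to at most $1$.

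For (a), fix labels $y'$. Each value of $\cL_{y',\lambda_t}$ at a local minimum is its infimum over some ball with rational center and radius. These values therefore form a countable definable subset of $\R$, which must be finite. For each fit $h$ of a local minimum, let $e(h)$ be the least objective value among local minima with that fit. Let $j(h)$ be the number of such fits $h'$ with $e(h')\le e(h)$. Put $\Phi(y',h)=1/(j(h)(j(h)+1))$, and put $\Phi(y',h)=0$ for all other $h$. For every $i$, at most $i$ fits have $j(h)\le i$. Hence
\[
\sum_h\Phi(y',h)\le\sum_{i\ge1}\frac1{i(i+1)}=1 .
\]
For $y'=y^\theta$ we have $j(f(\theta))\le N_t(\theta)$, so $\Phi(y^\theta,f(\theta))\ge1/(2N_t(\theta)^2)$.
\end{proof}

If $H=F$ then $S=P$. Applying (a) with $t$ and $-t$ and using \eqref{eq:Dt} gives \eqref{eq:intro}.

\begin{remark}
Take $f^\circ=f^\star$ and $t>0$. Since $\norm{f(\theta)-f^\star}^2=\norm{y-f(\theta)}^2-\norm\xi^2+2n\Gap(\theta)$, inequality \eqref{eq:main} becomes
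\[
(1-t)\norm{f(\theta)-f^\star}^2\le\norm{y-f(\theta)}^2-\norm\xi^2+2D_t(\theta)+\frac2t\log\frac{K_t(\theta)}{\delta}.
\]
Here $\norm\xi^2$ is a $\chi^2_m$ variable, and under (a) or (c) everything else on the right is a function of the training data. In particular, suppose that deterministic retraining on $y^\theta$ reproduces the fit exactly. Then $K_t(\theta)=1$, and the training loss and the curvature at $\theta$ certify its risk, whatever the architecture.
\end{remark}

\section{Consequences for the Soft Rank}

\subsection{Flat Minima with Few Competitors Generalize}

For $\gamma\ge1$, call a stationary point \emph{$\gamma$-regular} if $f$ is $C^2$ near it and
\[
\gamma^{-1}(F+\lambda I)\preceq H+\lambda I\preceq\gamma\,(F+\lambda I).
\]
This is a relaxation of $H=F$ that can be checked on the training data. If $\gamma|t|\le\frac12$, then $H+\lambda I-tF\succ0$, so by \eqref{eq:repel} such a point is a strict local minimum of $\cL^\theta$.

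\begin{proposition}\label{prop:soft}
With probability at least $1-\delta$, the following holds for all $t\in\{\frac12,\frac14,\frac18,\dots\}$ and all $\gamma$-regular $\theta$ with $\gamma t\le\frac12$:
\[
\frac{1-t}{\gamma}\rank_\lambda(F)-\mathcal E_{-t}\ \le\ n\cdot\Gap(\theta)\ \le\ (1+\gamma t)\,\gamma\rank_\lambda(F)+\mathcal E_{t},
\]
where
\[
\mathcal E_{\pm t}\coloneqq\frac t2\norm{f(\theta)-f^\circ}^2+\frac1t\log\frac{4N_{\pm t}(\theta)^2}{t\delta}.
\]
If $f^\circ=f^\star$, then on the same event every $2$-regular $\theta$ with $\norm{y-f(\theta)}\le\norm{y-f^\star}$ satisfies
\begin{equation}\label{eq:simple}
\frac{\norm{f(\theta)-f^\star}^2}{2n}\le\Gap(\theta)\le\frac{4\rank_\lambda(F)+11\log\bigl(4N_{1/4}(\theta)/\delta\bigr)}{n}.
\end{equation}
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:main}(a) to each $\pm t$ with failure probability $t\delta/2$. These probabilities sum to $\delta$. Proposition~\ref{prop:S} gives $\gamma^{-1}P\preceq S\preceq\gamma P$. By \eqref{eq:Dt}, $D_t\le(1+\gamma t)\gamma\Tr P$. Since $\log(1+x)\ge x-x^2$ for $x\ge0$,
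\[
D_{-t}\ge t^{-1}\log\det(I+tP/\gamma)\ge(1-t)\gamma^{-1}\Tr P .
\]
This proves the first claim.

The condition $\norm{y-f(\theta)}\le\norm{y-f^\star}$ is equivalent to the first inequality in \eqref{eq:simple}. Substituting it into the upper bound with $\gamma=2$ and $t=\frac14$ gives
\[
\tfrac34\,n\Gap(\theta)\le3\rank_\lambda(F)+4\log\bigl(16N_{1/4}(\theta)^2/\delta\bigr),
\]
which implies the second inequality.
\end{proof}

Thus a minimum as in \eqref{eq:simple}, with soft rank $o(n)$ and a gap of order $1$, must have $e^{\Omega(n)}$ competitors. This case occurs, and it shows that the logarithmic term is optimal up to a constant.

\begin{proposition}\label{prop:tight}
Let $1\le d\le n$, $f^\star=f^\circ=0$ and $\lambda=1/(nd)$. There is a ReLU model with $d$ parameters that has at most $4^d$ stationary fits for any labels and weight decay, and that has the following property. For every $y$ there is a strict local minimum $\theta$ with $H=F$, $\rank_\lambda(F)\le1$ and $\norm{y-f(\theta)}\le\norm y$, and these minima satisfy $\E[n\Gap(\theta)]\ge d/20$.
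\end{proposition}
\begin{proof}
Let $\alpha=1/d$ and $\chi(s)=2(s-\frac12)_+-(2-\alpha)(s-1)_+$. Put $f_i(\theta)=\chi(\theta_i)$ for $i\le d$ and $f_i=0$ for $d<i\le n$. The objective separates over coordinates. Each of the sets $(-\infty,\frac12]$, $(\frac12,1)$, $\{1\}$ and $(1,\infty)$ contributes at most one stationary fit per coordinate.

If $y_i\le2$, take $\theta_i=0$. Otherwise take $\theta_i=(y_i-1+\alpha)/(1+\alpha)>1$. This point is stationary and $f$ is affine near it, so it is a strict local minimum with $H=F$. Each coordinate contributes at most $\alpha^2/(\alpha^2+\alpha)\le1/d$ to the soft rank. When $y_i>2$, the fit $1+\alpha(y_i-2)/(1+\alpha)$ lies in $(1,y_i)$. Hence $\norm{y-f(\theta)}\le\norm y$ and
\[
\E[n\Gap(\theta)]\ge d\,\E\bigl[\xi_1\mathbf 1\{\xi_1>2\}\bigr]=d\,e^{-2}/\sqrt{2\pi}\ge d/20 .\qedhere
\]
\end{proof}

\subsection{Sharp Global Minima Do Not Generalize}

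For global minimizers, the lower bound needs neither a count nor regularity.

\begin{proposition}\label{prop:sharp}
Let $f^\circ=f^\star$. With probability at least $1-\delta$, for every global minimizer $\theta$ and every subspace $V$ along which $f$ is affine near $\theta$,
\[
n\cdot\Gap(\theta)+\tfrac12\norm{f(\theta)-f^\star}^2+\log\tfrac2\delta\ \ge\ \log\det(I+S)\ \ge\ (\log2)\rank_\lambda(F_V).
\]
For a feed-forward ReLU network with $L$ layers and $\kappa$ vanishing pre-activations on the training inputs, some such $V$ has $\rank_\lambda(F_V)\ge\rank_\lambda(F)/L-\kappa$. Here $F$ is computed with the ReLU derivative at $0$ set to $0$.
\end{proposition}
\begin{proof}
By \eqref{eq:repel} with $t=-1$, the point $\theta$ minimizes $\cL^\theta$, and every other minimizer has the same fit. So $N_{-1}(\theta)=1$, and Theorem~\ref{thm:main} gives the first inequality. The second follows from $S\succeq P_V$ and $\log(1+x)\ge x\log2$ on $[0,1]$.

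The soft rank of a positive semidefinite matrix is at most the sum of the soft ranks of its diagonal blocks \citep[Proposition 6.1]{shoham2025}. So the block of $F$ belonging to some layer has soft rank at least $\rank_\lambda(F)/L$. With the activation pattern frozen, every pre-activation is affine in the weights of that layer. Let $V$ consist of the perturbations of that layer that keep the $\kappa$ vanishing pre-activations at zero. Along $V$ the network agrees near $\theta$ with the frozen network, so it is affine there. As $V$ has codimension at most $\kappa$ in the layer, eigenvalue interlacing shows that the soft rank drops by at most $\kappa$.
\end{proof}

In any architecture with a linear output layer, we may take $V$ to be that layer. So if a global minimizer has a small gap and a small excess loss, its last hidden representation has low effective dimension.

\subsection{Two Landscapes That Can Be Counted}

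\begin{proposition}\label{prop:examples}
The following statements hold for almost every $y$.
\begin{enumerate}
\item Consider a two-layer network $x\mapsto\sum_ja_j(w_j^\T x)_+$ of any width. If $\theta$ is a local minimum with $(a_j,w_j)=0$ for some $j$, then $N_t(\theta)=1$ for all nonzero $t<1$, and $0\preceq S\preceq I$.
\item Consider a linear network $x\mapsto W_L\cdots W_1x$ of any depth $L\ge2$ and any widths, with $\frac1n\sum_ix_ix_i^\T=I$. Then $|\cS_\lambda(y)|\le3^{k}$, where $k$ is the smaller of the input and output dimensions.
\end{enumerate}
\end{proposition}
\begin{proof}
For item 1 we use the argument of \citet{haeffele2017}. Let $r=y-f(\theta)$, and let $X$ be the matrix of inputs. Replacing the unused neuron by $(\pm\varepsilon,\varepsilon u)$ with $\norm u=1$ changes $n\cL_{y,\lambda}$ by $\varepsilon^2(n\lambda\mp\ip r{(Xu)_+})+O(\varepsilon^4)$. Hence $|\ip r{(Xu)_+}|\le n\lambda$ for all unit $u$, and so $\ip r{f(\theta')}\le\frac{n\lambda}2\norm{\theta'}^2$ for all $\theta'$. Differentiating $\cL_{y,\lambda}(c\theta)$ at $c=1$ shows that equality holds for $\theta'=\theta$. Therefore
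\[
n\cL_{y,\lambda}(\theta')-n\cL_{y,\lambda}(\theta)\ge\tfrac12\norm{f(\theta')-f(\theta)}^2 .
\]
By \eqref{eq:repel}, $N_t(\theta)=1$. The same inequality gives, for any $\Delta\in\R^m$,
\[
n\cL_{y+\Delta,\lambda}(\theta')\ge v(y)+\ip\Delta r+\tfrac12\norm{f(\theta')-f(\theta)-\Delta}^2 .
\]
So $v(y+\Delta)\ge v(y)+\ip\Delta r$ and $\nabla^2v(y)\succeq0$. Proposition~\ref{prop:S} now gives $0\preceq S\preceq I$.

For item 2, let $W=W_L\cdots W_1$, $M=\frac1n\sum_iy_ix_i^\T$ and $R=M-W$. Stationarity reads
\[
\lambda W_l=(W_L\cdots W_{l+1})^\T R\,(W_{l-1}\cdots W_1)^\T .
\]
It implies $W_{l+1}^\T W_{l+1}=W_lW_l^\T$, and hence
\[
RW^\T=\lambda W_LW_L^\T=\lambda(WW^\T)^{1/L},\qquad
R^\T W=\lambda W_1^\T W_1=\lambda(W^\T W)^{1/L}.
\]
So a pair of singular vectors of $W$ with singular value $s>0$ is also a pair for $M$, with singular value $s+\lambda s^{2/L-1}$. For almost every $y$, the $k$ singular values of $M$ are distinct. Each corresponding pair is then either absent from $W$ or present with one of at most two values of $s$.
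\end{proof}

In the first case, Theorem~\ref{thm:main} and \eqref{eq:Dt} give, for fixed $t\in(0,\frac12]$ and with probability at least $1-\delta$,
\[
|n\cdot\Gap(\theta)-\Tr S|\le t\bigl(\Tr S+\tfrac12\norm{f(\theta)-f^\circ}^2\bigr)+t^{-1}\log(4/\delta).
\]
This holds for any inputs and any width. In the second case, choice (b) has $\log K_t\le k\log3$, while the end-to-end matrix has at least $k^2$ entries. A landscape can therefore have exponentially many stationary points and still contribute only a lower-order term.

\section{General Losses and Data Distributions}\label{sec:general}

So far the inputs were fixed, and the change of variables acted on the labels. To treat discrete labels and fresh inputs, we let it act on sample weights instead.

Let $p$ be any distribution on a definable set $\mathcal Z\subset\R^D$. Let the loss $l(\theta;z)$ be jointly definable, and locally Lipschitz in $\theta$. Fix $t\neq0$ such that
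\begin{equation}\label{eq:tl}
t\,l(\theta;z)\ge-1\qquad\text{for all }\theta,z .
\end{equation}
For a nonnegative loss, such as cross-entropy, every $t>0$ qualifies. For a bounded loss, all small $t$ of either sign do.

The training sample consists of a $\mathrm{Poisson}(n)$ number of independent draws $z_i\sim p$. They carry independent weights $w_i\sim\mathrm{Exp}(1)$, as in the weighted likelihood bootstrap \citep{newton1994}. We realize this sample as the points with $w>0$ of a Poisson process $\Pi$ on $\mathcal Z\times(-1,\infty)$ with intensity $n\,p(dz)\,e^{-w}dw$. Define
\[
\cL_t(\theta)\coloneqq\frac1n\sum_{(z,w)\in\Pi}\int_0^{l(\theta;z)}(w-ts)_+\,ds+\frac\lambda2\norm\theta^2 .
\]
Then $\cL_0$ is the weighted training objective, and for $t>0$ the objective $\cL_t$ is a smoothly clipped version of it. We call $\theta$ stationary for $\cL_t$ if
\[
0\in n\lambda\theta+\textstyle\sum_i\omega_i\,\partial l(\theta;z_i),\qquad\omega_i\coloneqq\bigl(w_i-t\,l(\theta;z_i)\bigr)_+ .
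\]
Let $M_t$ be the number of distinct vectors $\omega$ among these stationary points.

A \emph{learning rule} is any Borel function $\hat\theta$ of the unordered weighted training sample that returns a stationary point of $\cL_0$. It may depend on $p$, so it can choose adversarially among the stationary points. Write $\hat l=l(\hat\theta;\cdot)$ and
\[
\Gap\coloneqq\E_{z\sim p}\,\hat l(z)-\frac1n\sum_{i:\,w_i>0}\hat l(z_i).
\]
Apply Lemma~\ref{lem:shear} to the vector of training losses, with $a=-n\lambda$ and $b=0$. Almost surely, its value at $\hat\theta$ continues smoothly as a function of the weights. Let $-S$ be the derivative, and define $D_t$ from $S$ as before.

If the losses are $C^2$ near $\hat\theta$, let $C=\frac1n\sum\nabla l_i\nabla l_i^\T$ and $H=\frac1n\sum w_i\nabla^2l_i$, with sums over the training sample. When $H+\lambda I$ is invertible, the implicit function theorem gives
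\[
\Tr S=\Tr\bigl(C(H+\lambda I)^{-1}\bigr),\qquad
D_t=-\frac1t\log\Bigl|\frac{\det(H+\lambda I-tC)}{\det(H+\lambda I)}\Bigr| .
\]

\begin{theorem}\label{thm:general}
For every distribution $p$ and every learning rule,
\begin{equation}\label{eq:general}
\E\exp\Bigl(n\,\E_{z\sim p}\bigl[1-e^{-t\hat l(z)}\bigr]-t\sum_{i:\,w_i>0}\hat l(z_i)-tD_t\Bigr)\le\E M_t .
\end{equation}
Consequently, with probability at least $1-\delta$, whenever $\hat l\in L_2(p)$,
\[
\sign(t)\,(n\cdot\Gap-D_t)\le|t|\,n\,\norm{\hat l}^2_{L_2(p)}+\frac1{|t|}\log\frac{\E M_t}{\delta}.
\]
If $t<0$ and the rule returns a global minimizer, both statements hold with $\E M_t$ replaced by $1$.
\end{theorem}
\begin{proof}
For $A\subset\Pi$ and $u\in(0,\infty)^A$, let $\theta_u$ be the output of the rule on $\{(z_i,u_i)\}_{i\in A}$. Call $(A,u)$ \emph{consistent} if
\[
w_i=u_i+t\,l(\theta_u;z_i)\ \text{ for }i\in A,\qquad w_i\le t\,l(\theta_u;z_i)\ \text{ for }i\notin A .
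\]
In that case $\theta_u$ is stationary for $\cL_t$, with $\omega=u$ on $A$ and $\omega=0$ elsewhere. So there are at most $M_t$ consistent pairs.

We now bound their expected number from below. For fixed $\theta$, condition \eqref{eq:tl} shows that the region $\{(z,w):w>t\,l(\theta;z)\}$ has intensity $n\E_pe^{-tl(\theta;z)}$. It contains no point of $\Pi$ with probability
\[
Q(\theta)\coloneqq\exp\bigl(-n\E_pe^{-tl(\theta;z)}\bigr).
\]
Write $h(u)=(l(\theta_u;z_i))_{i\in A}$. By the multivariate Mecke formula \citep[Theorem 4.4]{last2017}, the expected number of consistent pairs is
\[
\sum_{m\ge0}\frac{n^m}{m!}\int p^{\otimes m}(dz)\int_{\R^m}e^{-\sum_iw_i}\sum_{u>0:\ u+th(u)=w}Q(\theta_u)\,dw .
\]
The restriction $w_i>-1$ is automatic here, by \eqref{eq:tl}. Apply Lemma~\ref{lem:shear} with $-t$ in place of $t$, and with
\[
\Psi(w,h)=e^{-\sum_iw_i}\,Q(\theta_{w-th})\,\mathbf 1\{w-th>0,\ h=h(w-th)\}.
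\]
It shows that the inner integral is at least
\[
\int_{u>0}|\det(I-tS)|\,e^{-\sum_iu_i-t\sum_ih_i(u)}\,Q(\theta_u)\,du .
\]
The weighted training sample has law $\sum_me^{-n}\frac{n^m}{m!}\,p^{\otimes m}(dz)\,e^{-\sum_iu_i}du$. So the expected number of consistent pairs is at least
\[
\E\Bigl[|\det(I-tS)|\,e^{-t\sum_{w_i>0}\hat l(z_i)}\,e^nQ(\hat\theta)\Bigr],
\]
which is the left side of \eqref{eq:general}. The tail bound follows from Markov's inequality and $1-e^{-x}\ge x-x^2$ for $x\ge-1$.

Finally, suppose that $t<0$ and the rule returns a global minimizer. Take two consistent pairs, with weight vectors $\omega,\omega'$ and loss vectors $h,h'$ indexed by all of $\Pi$. Adding the two optimality inequalities gives $\ip{\omega-\omega'}{h-h'}\le0$. But $\omega_i=(w_i+|t|h_i)_+$ is nondecreasing in $h_i$. So every term of this inner product is nonnegative, and it is positive wherever $\omega_i\ne\omega_i'$. Hence $\omega=\omega'$, and there is at most one consistent pair.
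\end{proof}

\begin{remark}
If $H=F$ and $C$ is proportional to $F$, then $\Tr S=\frac{\Tr C}{\Tr F}\rank_\lambda(F)$. This is the product proposed by \citet{shoham2025}, here evaluated on the training data.

For a bounded loss we may also subtract $l(\theta^\circ;z)$, for a fixed $\theta^\circ$, without changing the training problem. The theorem then concerns the gap relative to that of $\theta^\circ$, and its quadratic term becomes $|t|\,n\norm{\hat l-l(\theta^\circ;\cdot)}^2_{L_2(p)}$.
\end{remark}

\section{Conclusion}

We have shown that Takeuchi's formula, and with it the soft rank, gives the generalization gap at finite sample size and at every minimum, up to an error governed by the logarithm of the number of competing minima. The result holds for all tame architectures, and the logarithmic term is necessary. For global minimizers the lower bound holds with no count at all.

The results have limits. Theorem~\ref{thm:main} concerns Gaussian noise at fixed inputs. Theorem~\ref{thm:general} removes this restriction, but it uses random weights and counts stationary points of a clipped loss, which can be nonconvex even when the original loss is convex. Both theorems count nearly identical fits as distinct, which may be wasteful for ReLU networks. The main remaining problem is to bound the number of competitors for deep nonlinear networks. Any such bound now yields a generalization theorem in terms of flatness.

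\begin{thebibliography}{99}\small

\bibitem[Auffinger et~al.(2013)]{auffinger2013} A.~Auffinger, G.~Ben~Arous, and J.~\v{C}ern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.}, 66, 2013.

\bibitem[Bellec and Zhang(2021)]{bellec2021} P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49, 2021.

\bibitem[Clarke(1983)]{clarke1983} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem[Clarkson and Shor(1989)]{clarkson1989} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.

\bibitem[Davis et~al.(2020)]{davis2020} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20, 2020.

\bibitem[Dinh et~al.(2017)]{dinh2017sharp} L.~Dinh, R.~Pascanu, S.~Bengio, and Y.~Bengio. Sharp minima can generalize for deep nets. In \emph{ICML}, 2017.

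\bibitem[van den Dries(1998)]{dries1998} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Drusvyatskiy and Lewis(2013)]{drusvyatskiy2013} D.~Drusvyatskiy and A.~S. Lewis. Semi-algebraic functions have small subdifferentials. \emph{Math. Program.}, 140, 2013.

\bibitem[Evans and Gariepy(2015)]{evans2015} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, revised edition, 2015.

\bibitem[Haeffele and Vidal(2017)]{haeffele2017} B.~D. Haeffele and R.~Vidal. Global optimality in neural network training. In \emph{CVPR}, 2017.

\bibitem[Hansen and Sokol(2014)]{hansen2014} N.~R. Hansen and A.~Sokol. Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997, 2014.

\bibitem[Kharel et~al.(2026)]{kharel2026} A.~Kharel, I.~Kuzborskij, P.~Rebeschini, and Y.~Abbasi-Yadkori. Generalization in nonlinear least squares via learned feature geometry. arXiv:2606.08799, 2026.

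\bibitem[Last and Penrose(2017)]{last2017} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Li and Xu(2026)]{lixu2026} S.~Li and Y.~Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.

\bibitem[Maillard et~al.(2020)]{maillard2020} A.~Maillard, G.~Ben~Arous, and G.~Biroli. Landscape complexity for the empirical risk of generalized linear models. In \emph{Mathematical and Scientific Machine Learning}, 2020.

\bibitem[Mikkelsen and Hansen(2018)]{mikkelsen2018} F.~R. Mikkelsen and N.~R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 54, 2018.

\bibitem[Moody(1991)]{moody1991} J.~Moody. The effective number of parameters: An analysis of generalization and regularization in nonlinear learning systems. In \emph{NIPS}, 1991.

\bibitem[Naganuma et~al.(2026)]{naganuma2026} H.~Naganuma, T.~Suzuki, R.~Yokota, M.~Nomura, K.~Ishikawa, and I.~Sato. Takeuchi's information criteria as generalization measures for DNNs close to NTK regime. arXiv:2602.23219, 2026.

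\bibitem[Newton and Raftery(1994)]{newton1994} M.~A. Newton and A.~E. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. \emph{J. R. Stat. Soc. B}, 56, 1994.

\bibitem[Ramer(1974)]{ramer1974} R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.}, 15, 1974.

\bibitem[Shibata(1989)]{shibata1989} R.~Shibata. Statistical aspects of model selection. In \emph{From Data to Model}. Springer, 1989.

\bibitem[Shoham et~al.(2025)]{shoham2025} N.~Shoham, L.~Mor-Yosef, and H.~Avron. Flatness after all? arXiv:2506.17809, 2025.

\bibitem[Speissegger(1999)]{speissegger1999} P.~Speissegger. The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.}, 508, 1999.

\bibitem[Stein(1981)]{stein1981} C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1981.

\bibitem[Takeuchi(1976)]{takeuchi1976} K.~Takeuchi. Distribution of information statistics and criteria for adequacy of models. \emph{Mathematical Sciences}, 153, 1976.

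\bibitem[Tibshirani(2015)]{tibshirani2015} R.~J. Tibshirani. Degrees of freedom and model search. \emph{Statist. Sinica}, 25, 2015.

\bibitem[\"Ust\"unel and Zakai(2000)]{ustunel2000} A.~S. \"Ust\"unel and M.~Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.

\bibitem[Wen et~al.(2023)]{wen2023} K.~Wen, Z.~Li, and T.~Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. In \emph{NeurIPS}, 2023.

\end{thebibliography}

\appendix
\section{Lemmas on Stationary Points of Tame Maps}

We use the following facts. The first two are standard \citep[Chapters 3, 6 and 7]{dries1998}, and the third is Theorem 5.8 of \citet{davis2020}, applied to each coordinate.
\begin{itemize}
\item[(T1)] A set described by a first-order formula in definable sets is definable, and hence Borel. A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^2$ on an open subset of full measure.
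\item[(T2)] A definable subset of $\R^m\times\R^m$ is a finite disjoint union of cells. Each cell is the image of an open subset of some $\R^k$ under a definable $C^2$ embedding. The projections of the cells to the first factor belong to a finite partition of $\R^m$ into open sets and null sets. A cell of dimension at most $m$ whose projection is open is the graph of a $C^2$ map on that projection.
\item[(T3)] If $g$ is tame and $\theta(s)$ is a $C^1$ curve, then for almost every $s$ we have $\frac d{ds}g(\theta(s))=G\,\theta'(s)$ for all $G\in\partial g(\theta(s))$.
\end{itemize}
For a tame $g:\R^d\to\R^m$, consider the definable set
\[
\Gamma_0\coloneqq\bigl\{(q,g(\theta))\in\R^m\times\R^m:\ \theta=G^\T q\text{ for some }G\in\partial g(\theta)\bigr\}.
\]

\begin{lemma}\label{lem:isotropic}
Let $u\mapsto(q(u),h(u))$ be a definable $C^2$ embedding of an open set $U\subset\R^k$ into $\Gamma_0$. Let $A$ and $B$ be the Jacobians of $q$ and $h$. Then $A^\T B$ is symmetric and the complex matrix $A+\mathrm iB$ has rank $k$. In particular, $k\le m$.
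\end{lemma}
\begin{proof}
By (T1), choose definable $\theta(u)$ and $G(u)\in\partial g(\theta(u))$ with $g(\theta)=h$ and $\theta=G^\T q$. They are $C^2$ on a dense open set $U'\subset U$. Applying (T3) along coordinate segments and using continuity, we get $\partial_jh=G\,\partial_j\theta$ on $U'$. Hence
\[
\partial_j\bigl(\tfrac12\norm\theta^2\bigr)=q^\T G\,\partial_j\theta=q^\T\partial_jh .
\]
Equality of mixed partial derivatives gives $\partial_iq^\T\partial_jh=\partial_jq^\T\partial_ih$ on $U'$, and by continuity on $U$. So $A^\T B$ is symmetric, and
\[
(A+\mathrm iB)^*(A+\mathrm iB)=A^\T A+B^\T B .
\]
This matrix is positive definite because the map is an embedding.
\end{proof}

\begin{lemma}\label{lem:shear}
Let $a\ne0$ and $b$ be real, and let $\Gamma\coloneqq\{(aq+bh,h):(q,h)\in\Gamma_0\}$. There is a closed null set $Z\subset\R^m$ such that, near every $x\notin Z$, the set $\Gamma$ is a finite union of disjoint graphs of $C^2$ maps $x\mapsto h$. Their derivatives $\dot h$ are symmetric. For every real $t$ and every Borel $\Psi\ge0$,
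\[
\int_{\R^m\setminus Z}\ \sum_{h:\,(x,h)\in\Gamma}|\det(I-t\dot h)|\,\Psi(x-th,h)\,dx
\ \le\ \int_{\R^m}\ \sum_{h:\,(w+th,h)\in\Gamma}\Psi(w,h)\,dw .
\]
For fixed $b\ne0$ and almost every $a$, equality holds for all $t$ and $\Psi$.
\end{lemma}
\begin{proof}
Decompose $\Gamma$ as in (T2), and let $Z$ be the union of the null sets in the partition of $\R^m$. By Lemma~\ref{lem:isotropic}, every cell has dimension at most $m$. So the part of $\Gamma$ above $\R^m\setminus Z$ is a finite union of disjoint graphs of $C^2$ maps $h_j:U_j\to\R^m$. On such a graph $A=(I-b\dot h)/a$ and $B=\dot h$, so the symmetry of $A^\T B$ implies that of $\dot h$.

The area formula \citep[Section 3.3]{evans2015}, applied to $x\mapsto x-th_j(x)$, gives
\[
\int_{U_j}|\det(I-t\dot h_j)|\,\Psi\bigl(x-th_j(x),h_j(x)\bigr)\,dx
=\int_{\R^m}\ \sum_{x\in U_j:\ x-th_j(x)=w}\Psi\bigl(w,h_j(x)\bigr)\,dw .
\]
Sum over $j$. For fixed $w$, the value $h=h_j(x)$ determines $x=w+th$, and it then determines $j$ because the graphs are disjoint. Each $h$ is therefore counted at most once, which proves the inequality.

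The only terms missed are those with $w+th\in Z$. Suppose $b\ne0$, and decompose $\Gamma_0$ into cells, independently of $a$. The map $(q,h)\mapsto w=aq+(b-t)h$ sends cells of dimension less than $m$ to null sets. On a cell of dimension $m$, the function $\det(aA+bB)$ is, at each point, a polynomial in $a$. By Lemma~\ref{lem:isotropic} this polynomial does not vanish at $a=-\mathrm ib$, so it has finitely many roots.

By Fubini's theorem, for almost every real $a$ the map $u\mapsto aq(u)+bh(u)$ is a local diffeomorphism at almost every $u$. The preimage of $Z$ under this map is then null, and so is the corresponding set of values of $w$. Thus the missed terms do not contribute to the integral.
\end{proof}

\end{document}
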